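\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\e}{\mathbf e}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title[A universal law of risk underestimation]{Exponential Weights and Stationary Gaussian Returns: A Universal Law of Risk Underestimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let the covariance matrix of $n$ assets be estimated by an exponentially weighted moving average (EWMA) with decay factor $\lambda$, where $\lambda\to1$ and $c=-n\log\lambda$ stays bounded. We prove that the predicted variance of the optimal portfolio, multiplied by $\lambda^{-n}$, asymptotically follows the EWMA recursion of the squared out-of-sample returns of that portfolio. The returns may form any centered stationary Gaussian process for which the estimator is invertible. Nothing else is assumed about their autocovariances, and the convergence is uniform over all such processes. The underlying result is that the squared Mahalanobis length of the next return, divided by $n$, is asymptotic to $(e^c-1)/c$. Among nonincreasing, integrable, absolutely continuous weight profiles, only the exponentials give this length a limit that does not depend on the process.
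\end{abstract}

\maketitle

\section{Introduction}

A portfolio that minimizes an estimated variance looks safer than it is. When the number of assets is comparable to the memory of the estimator, the error is of order one. For independent, equally weighted Gaussian observations it is removed by a known scalar factor \cite{PK}.

Collins, McDonald and Saad \cite{CMS} sought such a factor for two settings closer to practice: correlated observations, and the exponentially weighted moving average (EWMA). Their estimator is a compound Wishart matrix. Random matrix theory gives the spectrum of the EWMA for independent returns \cite{PPK}. It also gives spectra and portfolio risks when the covariance of the data is the Kronecker product of a matrix for the assets and a matrix for the dates \cite{BJW,EK,RMP}. Spectral laws are known for linear processes with simultaneously diagonalizable coefficients \cite{LAP}, and corrected cross-validation formulas have been derived in the Kronecker model \cite{AZP}. In these works the serial correlation has a special structure, and it enters the answer.

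We show that for the EWMA it does not enter the answer, provided the predicted risk is compared with the risk that the investor realizes. If $\lambda$ is the decay factor and $n$ the number of assets, the correction is
\[
\text{predicted variance}\ \longmapsto\ \lambda^{-n}\times\text{predicted variance}.
\]
As $\lambda\to1$ with $n(1-\lambda)$ bounded, the corrected forecast tracks the exponentially weighted realized variance, uniformly over all centered stationary Gaussian processes with an invertible EWMA (Theorem \ref{thm:main} and Corollary \ref{cor:port}). The spectral measure may be singular, unbounded or of deficient rank, and the autocovariance matrices need not commute. The assets may even be $n$ lags of one series, so that the data form a weighted Hankel matrix. We know of no earlier limit theorem for an inverse sample covariance matrix, in this regime, that is free of conditions on the autocovariances. Theorem \ref{thm:converse} shows that, among monotone absolutely continuous profiles, the phenomenon characterizes exponential weights.

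The constant comes from an elementary telescoping of determinants, of a kind familiar for the conversion factor of recursive least squares \cite{SK}. The difficulty is concentration, since there is no independence and no lower bound on the smallest eigenvalue. We use the invariance of a stationary Gaussian law under all-pass filters. Together with a rotation argument taken from Kane \cite{Kane}, it controls long time averages. A differential inequality for the curvature of a reproducing kernel controls intermediate scales. A random sequence of filters then reaches each single date.

Section \ref{sec:prelim} states the problem and introduces the filters. Section \ref{sec:main} contains the main results and their proofs. Section \ref{sec:appl} treats backtests, long autoregressions and other weights.

\section{Preliminary}\label{sec:prelim}

\subsection{The EWMA portfolio}

Let $(y_t)_{t\in\mathbb Z}$ be the vectors of returns and let $0<\lambda<1$. Put
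\[
\eps=-\log\lambda,\qquad c=n\eps,\qquad W_t=\sum_{j\ge0}\lambda^jy_{t-j}y_{t-j}^*,\qquad \widehat\Sigma_t=(1-\lambda)W_t ,
\]
where $*$ is the conjugate transpose.

\begin{defn}
A process $y$ in $\mathbb R^n$ or $\mathbb C^n$ is \emph{admissible} if its real and imaginary parts together form a centered stationary Gaussian process and $W_0$ is almost surely invertible.
\end{defn}

Complex processes occur only in the proofs. Fix a nonzero $\e\in\mathbb R^n$, for instance the vector of ones. Minimizing $w^*\widehat\Sigma_tw$ under the constraint $w^*\e=1$ gives the weights, the \emph{predicted variance} and the \emph{realized return}
\[
\widehat w_t=\frac{\widehat\Sigma_t^{-1}\e}{\e^*\widehat\Sigma_t^{-1}\e},\qquad
\widehat\sigma_t^2=\frac1{\e^*\widehat\Sigma_t^{-1}\e},\qquad
r_t=\widehat w_{t-1}^{\,*}\,y_t .
\]

\subsection{Definition of the Problem}

We want to compare $\widehat\sigma_t^2$ with the size of $r_t^2$. The key quantity is
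\[
Q_t=\frac1n\,y_t^*\widehat\Sigma_{t-1}^{-1}y_t .
\]
For any $n$ nonzero portfolios that $\widehat\Sigma_{t-1}$ regards as uncorrelated, $Q_t$ is the average ratio of squared realized return to predicted variance. For independent returns with covariance $\Sigma$, orthogonal invariance shows that $Q_t$ has the same mean as the ratio $Q=\e^*\widehat\Sigma_t^{-1}\e/\e^*\Sigma^{-1}\e$ studied in \cite{CMS}. We work with $D_t=\log\det W_t$ and
\begin{equation}\label{eq:L}
L_t=\log\bigl(1+n(e^\eps-1)Q_t\bigr)=\log\bigl(1+\lambda^{-1}y_t^*W_{t-1}^{-1}y_t\bigr)=c+D_t-D_{t-1}.
\end{equation}

\subsection{Notation}

Fix $c_0>0$. Throughout, $c\le c_0$, $\eps$ is small, and $\ell=\log(1/\eps)$. Constants $C$ depend only on $c_0$ and on other fixed parameters. The symbol $o(1)$ and the phrase \emph{with high probability} refer to $\eps\to0$, uniformly in $n$ and in the process. A quantity without a date is evaluated at date $0$.

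We write $H^2$ for the Hardy space of the unit disc and $\|\cdot\|$ for the norm of $L^2$ of the unit circle, with normalized measure. Norms of random variables are written $\|\cdot\|_p$. For $\alpha\in\Omega=\{|z|<\sqrt\lambda\}$ put
\[
k_\alpha(z)=\frac1{1-\bar\alpha z},\qquad b_\alpha(z)=\frac{z-\alpha}{1-\bar\alpha z},\qquad \theta_\alpha=b_\alpha b_{\bar\alpha},\qquad G(\alpha)=-\log|b_{\bar\alpha}(\alpha)|^2 .
\]
For $2\eps\le x\le1$, the symbol $\av{\cdot}$ denotes the average over the circle $\alpha=e^{-x+i\omega}$. Jensen's formula gives
\begin{equation}\label{eq:jensen}
\av G=2x,\qquad \av{\log|b_\beta(\alpha)|^2}=-2x\quad(|\beta|\le e^{-x}).
\end{equation}

\subsection{Filters and two kernels}

Let $\mathcal M$ be the sum of $H^2$ and the space of rational functions that vanish at infinity and have their poles in $\Omega$. For $F\in\mathcal M$ with Fourier coefficients $F_j$, put
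\[
\mathcal YF=\sum_{j\in\mathbb Z}F_j\lambda^{j/2}y_{-j},\qquad \mathcal A=\ker\mathcal Y .
\]
Almost surely these series converge, since $|y_t|=O(|t|)$. If $\mathcal Y_0$ is the restriction of $\mathcal Y$ to $H^2$, then $W_0=\mathcal Y_0\mathcal Y_0^*$.

A \emph{filter} is a rational function $\psi$ with no zero or pole in the annulus $\sqrt\lambda\le|z|\le1$. If $\sum\psi_kz^k$ is its Laurent series there, put $y^\psi_t=\sum_k\psi_k\lambda^{k/2}y_{t-k}$. Passing from $y$ to $y^\psi$ replaces $\mathcal YF$ by $\mathcal Y(\psi F)$ and $\mathcal A$ by $\mathcal A/\psi$. A filter is \emph{outer} if it has no zero or pole in the closed unit disc.

\begin{lem}\label{lem:adm}
Let $y$ be admissible. Almost surely, no $w\ne0$ satisfies $w^*y_t\to0$ as $t\to-\infty$. Every $y^\psi$ is admissible.
\end{lem}

\begin{proof}
Such a $w$ would force the least eigenvalue of $W_t$ to tend to $0$, which has probability zero for a positive stationary sequence. If $W_0(y^\psi)$ is singular, some $w\neq0$ has $w^*y_t^\psi=0$ for all $t\le0$. Applying $1/\psi$ gives $w^*y_t\to0$.
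\end{proof}

We attach two kernels on $\Omega\times\Omega$ to $y$. The first, $K^-$, is the reproducing kernel of $\mathcal A\cap H^2$. Thus $K^-(\alpha,\beta)=(Nk_\beta,k_\alpha)$, where $N$ is the orthogonal projection onto $\ker\mathcal Y_0$. The second is
\[
K^+(\alpha,\beta)=\frac1{1-\alpha\bar\beta}+\widehat y(\beta)^*W_0^{-1}\widehat y(\alpha),\qquad \widehat y(\alpha)=\mathcal Y\Bigl(\frac1{z-\alpha}\Bigr).
\]
Equivalently,
\begin{equation}\label{eq:min}
\sum_{l,m}\xi_l\bar\xi_mK^+(\alpha_l,\alpha_m)=\min\Bigl\{\|F\|^2:\ F\in\mathcal A,\ F-\sum_l\frac{\xi_l}{z-\alpha_l}\in H^2\Bigr\}.
\end{equation}
Both are holomorphic in the first variable and strictly positive definite. For $K^-$ this follows from Lemma \ref{lem:adm}, because a nonzero combination of the $k_\alpha$ in the range of $\mathcal Y_0^*$ would give a $w$ as in that lemma. By \eqref{eq:L},
\begin{equation}\label{eq:K00}
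\log K^-(0,0)=-L_0,\qquad \log K^+(0,0)=L_1 .
\end{equation}

We treat the two kernels together and write $K$ for either. Let $y^{[\psi]}$ mean $y^\psi$ for the sign $-$ and $y^{1/\psi}$ for the sign $+$. A superscript $[\psi]$ on a quantity means that it is computed from $y^{[\psi]}$. In particular $K^{[z]}$ is $K$ shifted by one date, backwards for $-$ and forwards for $+$. Put
\[
\Delta(\psi)=D^{[\psi]}-D,\qquad\text{so that}\qquad \Delta(\psi\psi')=\Delta(\psi)+\Delta^{[\psi]}(\psi').
\]
Part (i) below is the usual step of the Schur algorithm.

\begin{lem}\label{lem:alg}
Let $y$ be admissible and $\alpha,\alpha',\beta\in\Omega$.
\begin{enumerate}
\item[(i)] $\displaystyle K^{[b_\beta]}(\alpha,\alpha')=\frac{K(\alpha,\alpha')-K(\alpha,\beta)K(\beta,\alpha')/K(\beta,\beta)}{b_\beta(\alpha)\overline{b_\beta(\alpha')}}$.
\item[(ii)] $\Delta(b_\alpha)=\log[(1-|\alpha|^2)K(\alpha,\alpha)]$. If $\alpha$ is not real and $\mathbf K_\alpha$ is the $2\times2$ matrix of $K$ at $\alpha,\bar\alpha$, then $\Delta(\theta_\alpha)=\log[(1-|\alpha|^2)^2\det\mathbf K_\alpha]+G(\alpha)$.
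\item[(iii)] Let $\theta=b_\alpha$, or $\theta=\theta_\alpha$ with $\alpha$ not real. There are unit vectors $g_l\in L^2$, $l\le\deg\theta$, depending only on $y$ and $\theta$, such that for every outer filter $\varphi$
\[
\Delta^{[1/\varphi]}(\theta)\ge\Delta(\theta)+\sum_{\theta(a)=0}\log|\varphi(a)|^2-\sum_l\log\|\varphi g_l\|^2 .
\]
\item[(iv)] If moreover $1\le|\varphi|^2\le e^\tau$ on the unit circle, then $|\Delta^{[\varphi^{\pm1}]}(\theta)-\Delta(\theta)|\le2\tau$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For $-$, the new space consists of the $f/b_\beta$ with $f\in\mathcal A\cap H^2$ and $f(\beta)=0$. For $+$, the space $\mathcal A$ becomes $b_\beta\mathcal A$. So in \eqref{eq:min} the residues are divided by $b_\beta(\alpha_l)$ and one also minimizes over a free residue at $\beta$. Both operations give the stated Schur complement.

(ii) The space $b_\alpha H^2$ is the complement of $k_\alpha$ in $H^2$, and $H^2/b_\alpha=H^2\oplus\mathbb C(z-\alpha)^{-1}$. So $W_0$ changes by rank one, and the first formula is the determinant of this change. The second follows from the first and (i).

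(iii) By (ii) we must compare determinants of kernels at the zeros $a$ of $\theta$. For $-$, let $(g_l)$ be an orthonormal basis of the span of the $K(\cdot,a)$. The old determinant is $|\det(g_l(a))|^2$. The new space contains the $\varphi g_l$, so its kernel dominates the kernel of their span. The determinant of the latter is $|\det(\varphi(a)g_l(a))|^2/\det\Gamma$, where $\Gamma$ is the Gram matrix of the $\varphi g_l$.

For $+$, let $\mathcal F$ consist of the $F\in\mathcal A$ with at most simple poles at the points $a$ and no other poles. Let $(g_l)$ be an orthonormal basis of $\mathcal F\ominus(\mathcal A\cap H^2)$. The vector $\xi=((F,g_l))_l$ is an invertible linear function of the residues of $F$, and the old minimum in \eqref{eq:min} is $|\xi|^2$. The new competitors are the $F/\varphi$, whose residues are divided by $\varphi(a)$. Since $\xi_l=(F/\varphi,\bar\varphi g_l)$, we have $\|F/\varphi\|^2\ge\xi^*\Gamma^{-1}\xi$, with $\Gamma$ defined as before.

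In both cases the determinant is multiplied by at least $\prod|\varphi(a)|^2/\det\Gamma$. Hadamard's inequality finishes the proof.

(iv) The bounds on $\varphi$ extend to the disc. Apply (iii) to $\varphi$ and to $1/\varphi$, for the original process and for the filtered one.
\end{proof}

\subsection{Two consequences of normality}

For $\alpha=e^{-x+i\omega}$ with $2\eps\le x\le1$, define
\[
\varphi_\alpha(z)=\frac{(1-\alpha z)(1-\bar\alpha z)}{\lambda(1-\alpha z/\lambda)(1-\bar\alpha z/\lambda)},\qquad \psi_\alpha=\theta_\alpha\varphi_\alpha .
\]

\begin{lem}\label{lem:allpass}
The processes $y^{\psi_\alpha}$ and $y^{1/\psi_\alpha}$ have the law of $y$. The filter $\varphi_\alpha$ is outer, $\varphi_\alpha(0)=e^\eps$, and for $|z|=1$
\begin{equation}\label{eq:outer}
0\le\log|\varphi_\alpha(z)|^2\le\sum_\pm\frac{C\eps x}{x^2+|z-e^{\pm i\omega}|^2}\le\frac{C\eps}x,\qquad \av{\log|\varphi_\alpha(z)|^2}=2\eps .
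\end{equation}
\end{lem}

\begin{proof}
Put $a=\alpha/\sqrt\lambda$. Then $\psi_\alpha(\sqrt\lambda\zeta)=\theta_a(\zeta)$, so $y^{\psi_\alpha}=\theta_a(U)y$, where $U$ is the lag operator. The function $\theta_a$ has real coefficients and modulus one on the unit circle. It therefore preserves the spectral measure, and hence the law. For $|z|=1$ we have $|\varphi_\alpha(z)|=|\theta_a(z/\sqrt\lambda)|$. The inequalities follow from $|b_a(\zeta)|^2-1=(1-|a|^2)(|\zeta|^2-1)/|1-\bar a\zeta|^2$, and the identity from the mean value property.
\end{proof}

We use the Wiener chaos decomposition $F=\sum_kF_k$ of a square integrable function of $y$, and write $F_{\le d}$ and $F_{>d}$ for its two parts.

\begin{lem}\label{lem:noise}
If $y$ is admissible, then $\|D-ED\|_2\le Cn$ and $\|D_{>d}\|_2\le Cnd^{-1/4}$ for $d\ge1$. In particular $EL_t=c$.
\end{lem}

\begin{proof}
Following \cite{Kane}, let $y'$ be an independent copy of $y$ and put $D(\vartheta)=D(y\cos\vartheta+y'\sin\vartheta)$. Then $e^{D(\vartheta)}$ is a nonzero trigonometric polynomial of degree at most $2n$. So $D(\vartheta)$ is a constant plus at most $4n$ terms $\log|e^{i\vartheta}-\zeta|$, and its $k$-th Fourier coefficient is at most $2n/|k|$ in modulus for $k\ne0$. Hence $\int|D(\vartheta+h)-D(\vartheta)|^2d\vartheta\le Cn^2h$. The law of the integrand does not depend on $\vartheta$, so $\|D(h)-D(0)\|_2^2\le Cn^2h$. Taking $h=\pi/2$ gives the first bound. By Mehler's formula the left side is at least $2(1-\cos^dh)\|D_{>d}\|_2^2$ for $0<h\le\pi/2$. Take $h=d^{-1/2}$. The last claim follows from \eqref{eq:L}.
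\end{proof}

\section{Main Results}\label{sec:main}

\begin{theo}\label{thm:main}
For all $c_0,A,\eta>0$,
\[
\lim_{\lambda\to1}\ \sup\ P\Bigl(\max_{1\le t\le A/\eps}|L_t-c|>\eta\Bigr)=0,
\]
where the supremum is over all $n\le c_0/\eps$ and all admissible processes in $\mathbb R^n$. If $c$ is also bounded away from $0$, then, with the same uniformity,
\[
\max_{1\le t\le A/\eps}\Bigl|Q_t-\frac{e^c-1}c\Bigr|\stackrel{P}{\longrightarrow}0 .
\]
\end{theo}

\begin{coro}\label{cor:port}
Let $y$ be admissible in $\mathbb R^n$, with $2\le n\le c_0/\eps$. Let $s_t^2=\lambda^{-n}\widehat\sigma_t^2$ be the scaled predicted variance, and let
\[
v_t=\lambda^ts_0^2+(1-\lambda)\sum_{j=1}^t\lambda^{t-j}r_j^2
\]
be the EWMA of the squared realized returns, started from $s_0^2$. Then
\begin{equation}\label{eq:rec}
s_t^2=\lambda s_{t-1}^2+(1-\lambda)(1+\xi_t)r_t^2,\qquad \max_{1\le t\le A/\eps}|\xi_t|\stackrel P\longrightarrow0,
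\end{equation}
and $\max_{1\le t\le A/\eps}|s_t^2/v_t-1|\to0$ in probability. Both limits hold as $\lambda\to1$ with $A$ fixed, uniformly in $n$, $y$ and $\e$.
\end{coro}

\begin{proof}
After a linear change of coordinates, $\e$ is the first basis vector. Let $y'$ be the process of the other $n-1$ coordinates. It is admissible; denote its quantities by $W'_t$ and $L_t'$. Put $R_t=1/\e^*W_t^{-1}\e=\det W_t/\det W_t'$, so that $R_t/(\lambda R_{t-1})=e^{L_t-L_t'}$. The Sherman--Morrison formula gives
\[
\frac1{R_t}=\frac1{\lambda R_{t-1}}-\frac{r_t^2e^{-L_t}}{(\lambda R_{t-1})^2},\qquad\text{that is,}\qquad R_t=\lambda R_{t-1}+e^{-L_t'}r_t^2 .
\]
So \eqref{eq:rec} holds with $1+\xi_t=e^{c-L_t'}$, by Theorem \ref{thm:main} for $y'$. Iterating \eqref{eq:rec} gives $|s_t^2/v_t-1|\le\max_{1\le j\le t}|\xi_j|$.
\end{proof}

\begin{remark}
Normality cannot simply be dropped. If independent Gaussian returns are multiplied by independent Bernoulli variables, then $L_t=0$ with a fixed positive probability.
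\end{remark}

\begin{remark}
Our limit differs from the one stated in \cite[Corollary 4.2]{CMS}. That statement rests on the formula $E(X^*BX)^{-1}=\Tr(B^{-1})I_n/(T(T-n-1))$ for a $T\times n$ Gaussian matrix $X$, which is not valid for general $B$. For $n=1$ and $T\ge4$, only its right side diverges when one eigenvalue of $B$ tends to $0$.
\end{remark}

We need three propositions. The first says that the fluctuations of $L_t$ cancel over periods of length $1/\eps$.

\begin{prop}\label{prop:macro}
For every admissible process in $\mathbb C^n$ and every $t\in\mathbb Z$,
\[
\eps\,E|D_t-D_0|\le C(1+\eps|t|)\,\ell^{-1/12}.
\]
\end{prop}

\begin{proof}
Since $L_1\ge0$, we have $E|D_1-D_0|\le2c$. So it suffices to prove $\|F\|_2\le C\ell^{-1/12}$ for $F=\eps(D_0-D_{-m})$, where $0<m\le1/\eps$ is even. Take $x=2\eps$, $d=\lceil\ell^{1/3}\rceil$ and $J=\lceil d/\eps\rceil$.

\emph{Step 1: one all-pass filter hardly changes $F$.} Use the sign $-$ and \eqref{eq:K00}. Lemma \ref{lem:alg}(i) gives $L(y^{\theta_\alpha})\ge L(y)-4x$. Lemma \ref{lem:alg}(iii), applied to $y^{\theta_\alpha}$ with $\theta=b_0$ and $\varphi=1/\varphi_\alpha$, gives $L(y^{\psi_\alpha})\le L(y^{\theta_\alpha})+2\eps$. The three variables all have mean $c$. Hence
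\[
E|L(y^{\psi_\alpha})-L(y)|\le8x+4\eps=20\eps .
\]
Put $V=F(y^{\psi_\alpha})-F(y)$. Summing over $m$ dates gives $\|V\|_1\le20\eps$, while $\|V\|_2\le C$ by Lemma \ref{lem:noise}. Nelson's hypercontractive inequality \cite[Chapter 5]{Janson} says that $\sum_k(p-1)^k\|V_k\|_2^2\le\|V\|_p^2$ for $1<p\le2$. With $p=8/7$ and H\"older's inequality we get, for every $\omega$,
\begin{equation}\label{eq:hyper}
\|V_{\le d}\|_2^2\le7^d\|V\|_1^{3/2}\|V\|_2^{1/2}\le C\,7^d\eps^{3/2}.
\end{equation}

\emph{Step 2: a deterministic inequality.} Let $a=\alpha/\sqrt\lambda=\rho e^{i\omega}$, so $\rho=e^{-3\eps/2}$. We claim that for $k\le d$ and real $\vartheta_1,\dots,\vartheta_k$ with sum $\vartheta$,
\begin{equation}\label{eq:det}
\frac1J\sum_{l=1}^J|e^{2il\vartheta}-1|^2\le\frac{C^{d^2}}\eps\,I,\qquad I=\Bigl\langle\Bigl|\prod_{j}\theta_a(e^{i\vartheta_j})-1\Bigr|^2\Bigr\rangle .
\end{equation}
The product equals $e^{i\Theta(\omega)}$, where
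\[
\Theta(\omega)=2\vartheta+4\sum_{l\ge1}\frac{\rho^l}l\,p_l\cos l\omega,\qquad p_l=\sum_j\sin l\vartheta_j .
\]
We have $|\Theta'|\le Cd/\eps$. If $\Theta$ is somewhere at distance at least $\pi/2$ from $2\pi\mathbb Z$, then $I\ge\eps/(Cd)$ and \eqref{eq:det} holds. Otherwise $\Theta$ stays within $\pi/2$ of a single multiple of $2\pi$, and Parseval's identity gives $\sum_l\rho^{2l}p_l^2/l^2\le CI$.

The elementary symmetric function $e_k$ is a real polynomial in the first $k$ power sums. Its partial derivatives are $\pm e_{k-j}/j$, and they are at most $4^k$ in modulus when the power sums are at most $k$ in modulus. Applied to the numbers $e^{il\vartheta_j}$, this gives $|\sin l\vartheta|\le4^d\sum_{j\le d}|p_{jl}|$. The left side of \eqref{eq:det} is therefore at most
\[
\frac{C^d}J\sum_{l\le dJ}p_l^2\le C^dJ\rho^{-2dJ}I\le\frac{C^{d^2}}\eps\,I .
\]

\emph{Step 3.} A real all-pass filter $\phi(U)$ acts on the $k$-th chaos as $\phi(U)^{\otimes k}$. By the spectral theorem there is a finite measure $\mu_k$ on the $k$-torus, independent of $\phi$, with
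\[
\|F_k(\phi(U)y)-F_k(y)\|_2^2=\int\Bigl|\prod_j\phi(e^{i\vartheta_j})-1\Bigr|^2d\mu_k .
\]
Let $\bar F=J^{-1}\sum_{l=1}^JF(U^{2l}y)$. Integrating \eqref{eq:det} and using \eqref{eq:hyper}, we obtain
\[
\|(F-\bar F)_{\le d}\|_2^2\le C^{d^2}\eps^{1/2}\le C\eps^{1/3}.
\]
Lemma \ref{lem:noise} gives $\|(F-\bar F)_{>d}\|_2\le Cd^{-1/4}$. Finally, the sum defining $\bar F$ telescopes because $m$ is even, so $\|\bar F\|_2\le Cm/J\le C/d$.
\end{proof}

From now on $y$ is real. Then $\mathbf K_\alpha$ has the eigenvalues $K(\alpha,\alpha)\pm|K(\alpha,\bar\alpha)|$. Define
\[
\varrho(\alpha)=\frac{|K(\alpha,\bar\alpha)|^2}{K(\alpha,\alpha)^2},\quad X=-\log(1-\varrho),\quad M_1=\av{\Delta(b_\alpha)},\quad M_2=\av{\Delta(\theta_\alpha)} .
\]
Lemma \ref{lem:alg}(ii) and \eqref{eq:jensen} give
\begin{equation}\label{eq:X}
\av X=2M_1-M_2+2x .
\end{equation}
Put $c_*=-c$ for the sign $-$ and $c_*=c$ for the sign $+$.

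\begin{prop}\label{prop:meso}
There is an absolute constant $s>0$ such that, for real admissible $y$, either sign, $2\eps\le x\le1$ and $i=1,2$,
\[
|EM_i-i\,c_*|\le C\bigl(x+(\eps/x)^s\bigr).
\]
\end{prop}

\begin{proof}
Put $\delta=\eps/x$. In the first three steps the sign is $-$. Then $\Delta(\theta_\alpha)\le\Delta(b_\alpha)\le0$, so Step 1 also provides the integrability needed later.

\emph{Step 1: the mean of $M_2$.} Let $S$ be multiplication by $\varphi_\alpha$ on $H^2$, and let $O:\mathbb C^n\to H^2$ be an isometry onto the range of $\mathcal Y_0^*$. By \eqref{eq:outer}, both $SS^*$ and $S^*S$ lie between $I$ and $(1+C\delta)I$. Their difference has rank at most $2$, since the Hankel operator of $\bar\varphi_\alpha$ does. Thus
\[
\Delta(\varphi_\alpha)=\log\det(O^*SS^*O)=(1+O(\delta))\Tr\bigl(O^*(S^*S-I)O\bigr)+O(\delta).
\]
The trace is the integral of $|\varphi_\alpha|^2-1$ against a measure of mass $n$ that does not depend on $\alpha$. By \eqref{eq:outer}, $\av{\Delta(\varphi_\alpha)}=2c+O(\delta)$. Lemmas \ref{lem:allpass} and \ref{lem:alg}(iv) give $0=E\Delta(\psi_\alpha)=E\Delta(\varphi_\alpha)+E\Delta(\theta_\alpha)+O(\delta)$. Hence
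\begin{equation}\label{eq:M2}
EM_2=-2c+O(\delta).
\end{equation}

\emph{Step 2: a curvature inequality.} The vector $v(\alpha)=Nk_{\bar\alpha}$ is holomorphic in $\alpha$. Viewed as a sequence of coefficients, it satisfies $v(\bar\alpha)=\bar v$ and $\|v\|^2=K(\alpha,\alpha)$. For nonreal $\alpha$ let
\[
\kappa=\frac{\operatorname{dist}(v',\mathbb Cv)^2}{\|v\|^2},\qquad
\kappa_\perp=\frac{\operatorname{dist}(v',\mathbb Cv+\mathbb C\bar v)^2}{\|v\|^2},\qquad
\kappa_0=\frac1{(1-|\alpha|^2)^2}.
\]
Then $\partial\bar\partial\Delta(b_\alpha)=\kappa-\kappa_0$. To differentiate $\varrho$ at a point, multiply $v$ by a holomorphic scalar so that $\|v\|=1$ and $v'\perp v$ there. With the holomorphic function $q=\sum_jv_j^2$ we have $\varrho=|q|^2/\|v\|^4$. At that point,
\[
|q'|^2=4(1-\varrho)(\kappa-\kappa_\perp),\qquad|\partial\varrho|^2=\varrho|q'|^2,\qquad\partial\bar\partial\varrho=|q'|^2-2\kappa\varrho .
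\]
The first identity holds because the part of $\bar v$ orthogonal to $v$ has squared norm $1-\varrho$. With $Z=\varrho(1-\varrho)^{-1/4}$ it follows that
\[
\tfrac13\partial\bar\partial(1-\varrho)^{3/4}=-(\kappa-\kappa_\perp)(1-\varrho)^{3/4}+\tfrac12\kappa Z-\tfrac14(\kappa-\kappa_\perp)Z\ge\kappa_\perp-\kappa+\tfrac14\kappa_\perp Z .
\]
There is an absolute $\gamma>0$ with $\log(1+Z/4)\ge\gamma X$, since the ratio of the two functions tends to $1/4$ as $\varrho\to0$ and as $\varrho\to1$. So $\Phi=\Delta(b_\alpha)+\frac13(1-\varrho)^{3/4}$ satisfies
\begin{equation}\label{eq:curv}
\frac{\partial\bar\partial\Phi}{\kappa_0}\ge\frac{\kappa_\perp}{\kappa_0}\Bigl(1+\frac Z4\Bigr)-1\ge\log\frac{\kappa_\perp}{\kappa_0}+\gamma X .
\end{equation}
The function $1-\varrho$ is smooth and nonnegative, so $\Phi$ is $C^1$ across the real axis. Therefore \eqref{eq:curv} holds on all of $\Omega$ in the sense of distributions.

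\emph{Step 3: the mean of $M_1$.} We have $|\theta_\alpha'(\alpha)|^2=\kappa_0e^{-G}$. Lemma \ref{lem:alg}(i), used twice, thus gives
\[
\log(\kappa_\perp/\kappa_0)=\Delta^{[\theta_\alpha]}(b_\alpha)-\Delta(b_\alpha)-G(\alpha).
\]
Replacing $[\theta_\alpha]$ by $[\psi_\alpha]$ costs $O(\delta)$, and then the first two terms have equal means. Hence $E\av{\log(\kappa_\perp/\kappa_0)}=O(x+\delta)$.

Let $\chi(x)=E\av X$ and $u(x)=E\av\Phi+c-\frac13$. By \eqref{eq:X} and \eqref{eq:M2},
\[
u=E\bigl\langle\tfrac12X+\tfrac13(e^{-3X/4}-1)\bigr\rangle+O(x+\delta),
\]
and the expectation on the right lies between $\chi/4$ and $\chi/2$. Now $\av\Phi''=\sinh^{-2}x\,\av{\partial\bar\partial\Phi/\kappa_0}$, with derivatives in $x$. By the first inequality in \eqref{eq:curv}, $u$ is locally semiconvex, hence continuous on $(2\eps,1)$. By the second,
\[
x^2u''\ge\tfrac\gamma2\chi-C(x+\delta)\ge\gamma u-C(x+\delta)
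\]
as distributions. Choose $0<s<1$ with $s(s+1)\le\gamma/2$, and let $h=C'(x+(\eps/x)^s)$ with $C'$ large. Then $x^2(u-h)''\ge\gamma(u-h)$. Since $u\le c_0$, we also have $u<h$ near both ends of the interval. On a component of $\{u>h\}$ the function $u-h$ would be convex and vanish at both ends, which is impossible. So $u\le h$, and $\chi\le C(x+\delta^s)$. With \eqref{eq:X} and \eqref{eq:M2} this settles the sign $-$.

\emph{Step 4: the sign $+$.} Let $\tilde y=y^{1/\theta_\alpha}$. Showing the sign and the process, we have
\[
\Delta^+(\theta_\alpha;y)=-\Delta^-(\theta_\alpha;\tilde y),\qquad
\Delta^+(b_\alpha;y)=\Delta^-(b_{\bar\alpha};\tilde y)-\Delta^-(\theta_\alpha;\tilde y).
\]
The process $\tilde y$ has the law of $y^{\varphi_\alpha}$. By Lemma \ref{lem:alg}(iv), replacing it by $y$ changes the expectations by $O(\delta)$. So $EM_2^+=-EM_2^-+O(\delta)$ and $EM_1^+=EM_1^--EM_2^-+O(\delta)$.
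\end{proof}

For the rest of this section we fix
\[
\Lambda=\lceil\log\ell\rceil,\qquad x=\Lambda^2\eps,\qquad
h(\alpha)=\log\bigl[(1-|\alpha|^2)\bigl(K(\alpha,\alpha)+|K(\alpha,\bar\alpha)|\bigr)\bigr],\qquad H=\av h .
\]
A Schur complement is dominated by the original matrix. So Lemma \ref{lem:alg} and \eqref{eq:jensen} give, for $|\beta|=e^{-x}$,
\begin{equation}\label{eq:mono}
M_i^{[b_\beta]}\le M_i+4x,\qquad H^{[\theta_\beta]}\le H+4x,\qquad H^{[z]}\le H+2x .
\end{equation}
The first inequality also holds for complex processes.

\begin{prop}\label{prop:H}
Fix $A,\eta>0$. For real admissible $y$ and either sign, with high probability $H_t\le c_*+\eta$ for all $|t|\le A/\eps$.
\end{prop}

\begin{proof}
Since $\varrho\le X$, we have
\begin{equation}\label{eq:H}
H\le M_1+\av X^{1/2}=M_1+(2M_1-M_2+2x)^{1/2}.
\end{equation}

\emph{Step 1: one date.} Let $K_j=K^{[z^j]}$ and $\pi_j=(1-e^{-2x})e^{-2jx}$. Iterating Lemma \ref{lem:alg}(i) with $\beta=0$ gives
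\[
(1-|\alpha|^2)K(\alpha,\alpha)\ge\sum_{j\ge0}\pi_j\frac{|K_j(\alpha,0)|^2}{K_j(0,0)} .
\]
The logarithm is concave and $\log|K_j(\cdot,0)|$ is subharmonic, so $M_1\ge\sum_j\pi_j\log K_j(0,0)$. By \eqref{eq:K00}, \eqref{eq:L} and summation by parts, this lower bound is
\[
c_*+(1-e^{-2x})\sum_j\pi_j\bigl(D_{\pm(j+1)}-D_0\bigr).
\]
By Proposition \ref{prop:macro} the second term has $L^1$ norm at most $C\Lambda^2\ell^{-1/12}=o(1)$. Proposition \ref{prop:meso} now gives $E|M_1-c_*|=o(1)$ and $E\av X=o(1)$.

\emph{Step 2: $M_i$ hardly depends on the date.} Let $k=\lceil\Lambda^{-3}/x\rceil$. Let $\beta_1,\dots,\beta_k$ be uniform on the circle of radius $e^{-x}$, independent of each other and of $y$, and let $\mathbf E$ average over them. Put $u_j=b_{\beta_j}$ if $i=1$ and $u_j=\theta_{\beta_j}$ if $i=2$. Define
\[
\widetilde M_i=\frac1k\,\mathbf E\,\Delta(u_1\cdots u_k)=\frac1k\sum_{j=0}^{k-1}\mathbf E\,M_i^{[u_1\cdots u_j]} .
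\]
By \eqref{eq:mono}, $\widetilde M_i\le M_i+8kx$.

For a lower bound on the mean, let $\theta,\varphi,\psi$ be the products of the first $j$ of the $\theta_{\beta_l},\varphi_{\beta_l},\psi_{\beta_l}$. By \eqref{eq:mono}, $M_i^{[u_1\cdots u_j]}\ge M_i^{[\theta]}-4jx$. Apply Lemma \ref{lem:alg}(iii) to $y^{[\psi]}$, noting that $\theta=\psi/\varphi$ and $|\varphi|\ge1$. By Lemma \ref{lem:allpass} the process $y^{[\psi]}$ has the law of $y$ and is independent of the $\beta_l$. Hence its vectors $g_l$ are independent of $\varphi$. Jensen's inequality and \eqref{eq:outer} give
\[
E\,\mathbf E\,M_i^{[\theta]}\ge EM_i-2\log\sup_{|z|=1}\mathbf E|\varphi(z)|^2\ge EM_i-Cj\eps .
\]
The two bounds together show that $E|M_i-\widetilde M_i|\le Ckx\le C\Lambda^{-3}$.

Proposition \ref{prop:macro}, applied to $y$ and to $y^{[u_1\cdots u_k]}$, bounds $E|\widetilde M_{i,t}-\widetilde M_{i,0}|$ by $C\ell^{-1/12}/(k\eps)\le C\Lambda^5\ell^{-1/12}$ for $|t|\le2A/\eps$. So $E|M_{i,t}-M_{i,0}|\le C\Lambda^{-3}$ for these $t$.

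\emph{Step 3.} Take a grid of mesh $\lfloor\eta/(4x)\rfloor$ in $|t|\le2A/\eps$. It has $O(\Lambda^2)$ points. By Markov's inequality, with high probability $|M_{i,t}-M_{i,0}|\le\Lambda^{-1/2}$ at all of them. By Step 1 and \eqref{eq:H}, with high probability $H_t\le c_*+\eta/2$ on the grid. The last inequality in \eqref{eq:mono} covers the dates in between.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We show, for each sign and each $\eta>0$, that with high probability
\begin{equation}\label{eq:goal}
\log K_t(0,0)\le c_*+4\eta\qquad(|t|\le A/\eps).
\end{equation}
By \eqref{eq:K00}, the two signs give the two bounds on $L_t$. The claim about $Q_t$ then follows from \eqref{eq:L}.

\emph{Step 1: a random sequence of filters.} Fix $A'$ with $1-e^{-4A'}>e^{-\eta/2}$, and let $k^*=\lceil A'/x\rceil$. Take $\beta_1,\dots,\beta_{k^*}$ as in the previous proof. Divide $[0,\pi]$ into $\lceil1/x\rceil$ equal cells. Call a cell \emph{full} once it contains $\Lambda$ of the numbers $|\arg\beta_j|$, and \emph{accept} $\beta_k$ if its cell is not yet full. A given cell ever becomes full with probability at most $(k^*x)^\Lambda/\Lambda!\le\ell^{-3}$. So with high probability the fraction of full cells never exceeds $\ell^{-2}$.

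Let $\theta^{(k)}$ be the product of the $\theta_{\beta_j}$ over the accepted $j\le k$. Given the $\beta_j$, the process $y^{[\theta^{(k)}]}$ is real and admissible. Apply Proposition \ref{prop:H}, with $\eta/2$, at the boundedly many multiples $k\le k^*$ of $\lfloor\eta/(8x)\rfloor$. By \eqref{eq:mono}, with high probability
\begin{equation}\label{eq:good}
H_t^{[\theta^{(k)}]}\le c_*+\eta\qquad(|t|\le A/\eps,\ 0\le k\le k^*).
\end{equation}

\emph{Step 2: a linear recursion.} Fix $y$ and $t$, and put $q_k=1/K_t^{[\theta^{(k)}]}(0,0)$. For the moment let $K$, $h$ and $H$ refer to date $t$ after $k-1$ steps, and put
\[
\zeta_k(\alpha)=\Bigl|\frac{K(\alpha,0)}{K(0,0)}\Bigr|^2e^{-h(\alpha)} .
\]
If $\beta=\beta_k$ is accepted, Lemma \ref{lem:alg}(i) gives $e^{-4x}/q_k=K(0,0)-p^*\mathbf K_\beta^{-1}p$, where $p$ has the entries $K(\beta,0)$ and $K(\bar\beta,0)$. The largest eigenvalue of $\mathbf K_\beta$ is $e^{h(\beta)}/(1-e^{-2x})$. Using $(1-u)^{-1}\ge1+u$ we obtain, in all cases,
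\begin{equation}\label{eq:q}
q_k\ge e^{-4x}\bigl[q_{k-1}+2(1-e^{-2x})\,\zeta_k(\beta_k)\mathbf 1_{\{\beta_k\text{ accepted}\}}\bigr].
\end{equation}

Call step $k$ \emph{regular} if, before it, $q_{k-1}\le4e^{c_0}$, $H\le c_*+\eta$, and the fraction of full cells is at most $\ell^{-2}$. Put $q^*=e^{-c_*-2\eta}$ and
\[
Z_k=\min\bigl(\zeta_k(\beta_k),x^{-1/4}\bigr)\mathbf 1_{\{\beta_k\text{ accepted}\}} .
\]
We claim that at a regular step the conditional mean of $Z_k$ is at least $q^*$. This is clear if the acceptable points with $\zeta_k>x^{-1/4}$ have measure at least $q^*x^{1/4}$. Otherwise these points and the unacceptable ones form a set $\mathcal E$ of measure at most $2\ell^{-2}$. Subharmonicity gives $\av{\log\zeta_k}\ge-H\ge-c_*-\eta$. The Cauchy--Schwarz inequality gives $\zeta_k\le q_{k-1}/(1-e^{-2x})$, so $\log\zeta_k\le C\ell$. Hence $\av{\mathbf 1_{\mathcal E^c}\log\zeta_k}\ge-c_*-\eta-o(1)$, and Jensen's inequality on $\mathcal E^c$ proves the claim.

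\emph{Step 3: concentration.} At a regular step, let $\widetilde Z_k\le Z_k$ be the predictable multiple of $Z_k$ with conditional mean $q^*$. At any other step let $\widetilde Z_k=q^*$. Define
\[
\tilde q_0=0,\qquad\tilde q_k=e^{-4x}\bigl[\tilde q_{k-1}+2(1-e^{-2x})\widetilde Z_k\bigr].
\]
Then $\mathbf E\tilde q_k=q^*(1-e^{-4xk})(1+O(x))$. The difference $\tilde q_k-\mathbf E\tilde q_k$ is a sum of at most $k^*$ martingale differences, each bounded by $Cx^{3/4}$. By Azuma's inequality it exceeds $x^{1/8}$ in modulus with probability at most $2\exp(-x^{-1/4}/C)$. This allows a union bound over all $t$ and $k$. So with high probability, for all $t$, we have $\max_k\tilde q_k\le2e^{c_0}$ and $\tilde q_{k^*}\ge e^{-c_*-3\eta}$.

On this event and the two events of Step 1, $q_k\ge\tilde q_k$ by induction. Indeed, \eqref{eq:q} applies at a regular step. At any other step $q_{k-1}>4e^{c_0}$, so $q_k\ge e^{-4x}q_{k-1}\ge\tilde q_k$. Thus $y^{[\theta]}$, with $\theta=\theta^{(k^*)}$, satisfies \eqref{eq:goal} with $3\eta$ in place of $4\eta$.

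\emph{Step 4: return to the law of $y$.} Let $\varphi$ be the product of the $\varphi_{\beta_j}$ over the accepted $j$. Each cell holds at most $\Lambda$ accepted points, so \eqref{eq:outer} gives $0\le\log|\varphi|^2\le C\Lambda\eps/x=C/\Lambda$ on the unit circle. By Lemma \ref{lem:alg}(iv), $y^{[\theta\varphi]}$ satisfies \eqref{eq:goal} with high probability. By Lemma \ref{lem:allpass}, this process has the law of $y$.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Backtests}

Let $\Sigma=Ey_0y_0^*$, and let $\sigma^2=1/\e^*\Sigma^{-1}\e$ be the variance of the true optimal portfolio. Under a mild condition, the initial value in Corollary \ref{cor:port} has no effect on a long backtest.

\begin{coro}
Consider real admissible processes with $\lambda\to1$ and $2\le n\le c_0/\eps$, such that $\sigma^2/\widehat\sigma_0^2$ is bounded in probability. With $T=\lfloor A/\eps\rfloor$, for every $\eta>0$,
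\[
\lim_{A\to\infty}\limsup_{\lambda\to1}P\Bigl(\Bigl|\lambda^n\frac{\sum_{t=1}^Tr_t^2}{\sum_{t=1}^T\widehat\sigma_{t-1}^2}-1\Bigr|>\eta\Bigr)=0 .
\]
The condition holds if $y$ is the sum of a Gaussian white noise with covariance $\rho\Sigma$, for a fixed $\rho>0$, and an independent process.
\end{coro}

\begin{proof}
Summing \eqref{eq:rec} gives $\sum(1+\xi_t)r_t^2=\sum s_{t-1}^2+(s_T^2-s_0^2)/(1-\lambda)$. Comparison with the true optimal portfolio gives $E\widehat\sigma_t^2\le\sigma^2$. For $\eta'>0$ there is $a>0$ with $P(\widehat\sigma_0^2<a\sigma^2)\le\eta'$. So with probability at least $1-2\eta'$, half of the $\widehat\sigma^2_{t-1}$ are at least $a\sigma^2$. The boundary term is therefore of relative order $1/A$ in probability.

For the last claim, use the coordinates of Corollary \ref{cor:port}, with the return of the true optimal portfolio as the first one. Its white noise part is independent of $y'$. Now $R_0$ is the squared distance from the weighted history of this coordinate to a subspace of dimension $n-1$ determined by $y'$. By Anderson's inequality and eigenvalue interlacing, $R_0$ stochastically dominates $\rho\sigma^2\sum_{j\ge n-1}\lambda^jg_j^2$, with independent standard normal $g_j$. Hence $\widehat\sigma_0^2\ge\rho e^{-c_0}\sigma^2/2$ with high probability.
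\end{proof}

\subsection{Long autoregressions}

Let $(u_t)$ be a centered stationary Gaussian series whose spectral measure has infinite support, and put $y_t=(u_t,\dots,u_{t-n+1})$. The finite-dimensional laws of $u$ have densities and a Hankel determinant is a nonzero polynomial, so $y$ is admissible. Let $\e$ be the first basis vector. Then $\widehat\sigma_t^2$ is the residual variance of the discounted least squares autoregression of order $n-1$, and $r_t$ is its one-step forecast error.

By Corollary \ref{cor:port}, $\lambda^{-n}\widehat\sigma_t^2$ tracks the discounted mean squared forecast error as $\lambda\to1$ with $n(1-\lambda)$ bounded. The order may thus be proportional to the memory of the estimator, and the series need not have short memory or an autoregressive representation.

\subsection{Other weights}

Let $B:[0,\infty)\to[0,1]$ be a weight profile and put $W^B=\sum_{j\ge0}B(j\eps)y_{-j}y_{-j}^*$. Call $B$ \emph{universal} if for every $c\in(0,\sup\{s:B(s)>0\})$ there is a number $q(c)$ such that
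\[
y_1^*(W^B)^{-1}y_1\stackrel P\longrightarrow q(c)\qquad(\eps\to0,\ n\eps\to c)
\]
along every sequence of centered stationary Gaussian processes in $\mathbb R^n$ with $W^B$ almost surely invertible.

The flat window $B=\mathbf 1_{[0,1)}$ is not universal. At $c=0.9$ the limit is $9$ for independent returns, and it is $1$ when $n$ independent returns are repeated periodically.

\begin{theo}\label{thm:converse}
Let $B$ be nonincreasing, integrable and absolutely continuous, with $B(0)=1$. Then $B$ is universal if and only if $B(s)=e^{-as}$ for some $a>0$.
\end{theo}

\begin{proof}
Exponentials are universal by Theorem \ref{thm:main}, with $q(c)=e^{ac}-1$.

Conversely, let $B$ be universal, put $\tau_*=\sup\{s:B(s)>0\}$, and take $0<c<\tau<\tau_*$. Let $\eps=\tau/p$ with $p\to\infty$, and let $y$ repeat $p$ independent standard Gaussian vectors periodically. Then $W^B$ is a compound Wishart matrix with weights $B_\tau(j\eps)$, $0\le j<p$, where $B_\tau(s)=\sum_{k\ge0}B(s+k\tau)$. These weights are bounded above and away from zero. The vector $y_1=y_{1-p}$ carries the last weight, which tends to $B_\tau(\tau)$.

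Let $W'$ be $W^B$ without this last term. Since $n/p\to c/\tau<1$, the spectrum of $W'/p$ stays away from $0$ with high probability. By the Marchenko--Pastur theorem \cite{MP}, $\Tr W'^{-1}$, and hence $y_1^*W'^{-1}y_1$, converges in probability to the $m>0$ with
\[
\int_0^\tau\frac{B_\tau(s)\,m}{1+B_\tau(s)\,m}\,ds=c .
\]
The Sherman--Morrison formula gives $1/q(c)=1/m+B_\tau(\tau)$. Let $\mu_\tau$ be the image of the measure $B_\tau(s)\,ds$ on $[0,\tau]$ under $s\mapsto B_\tau(s)-B_\tau(\tau)$. It lives on $[0,1]$, and
\[
\int\frac{d\mu_\tau(v)}{v+1/q(c)}=c\qquad(0<c<\tau).
\]
So the Stieltjes transforms of any two of the $\mu_\tau$ agree at uncountably many points. Hence $\mu_\tau=\mu$ does not depend on $\tau$.

Put $I=\int_0^\infty B$. As $\tau\to0$ we have $\tau B_\tau(u\tau)\to I$ uniformly in $u\in[0,1]$. Moreover
\[
B_\tau(u\tau)-B_\tau(\tau)=\int_0^\infty|B'(s)|\,\mathbf 1_{\{s/\tau-\lfloor s/\tau\rfloor>u\}}\,ds\longrightarrow1-u .
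\]
So $\mu$ is $I$ times Lebesgue measure on $[0,1]$. As $\tau\to\tau_*$, on the other hand, $\mu_\tau$ tends to the image of $B(s)\,ds$ under $B$. Comparing the masses of $[0,B(s)]$, and noting that $\mu$ has no atoms, we get $\int_s^\infty B=I\,B(s)$. Therefore $B(s)=e^{-s/I}$.
\end{proof}

\section{Conclusion}

For centered stationary Gaussian returns with an invertible EWMA, as $\lambda\to1$ with $n(1-\lambda)$ bounded, the single factor $\lambda^{-n}$ converts the predicted variance of the optimal portfolio into its exponentially weighted realized variance. No model of the serial correlation is needed.

Three restrictions should be kept in mind. The EWMA is not truncated. The comparison is with the realized risk, and not with the risk of the true optimal portfolio. The proof is asymptotic and gives no useful rate. It would be interesting to find the correct rate, to allow $n(1-\lambda)\to\infty$, and to determine which non-Gaussian stationary processes obey the same law.

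\begin{thebibliography}{99}

\bibitem{AZP} A. Atanasov, J. A. Zavatone-Veth and C. Pehlevan, \emph{Risk and cross validation in ridge regression with correlated samples}, arXiv:2408.04607.

\bibitem{BJW} Z. Burda, J. Jurkiewicz and B. Wac{\l}aw, \emph{Spectral moments of correlated Wishart matrices}, arXiv:cond-mat/0405263.

\bibitem{CMS} B. Collins, D. McDonald and N. Saad, \emph{Compound Wishart matrices and noisy covariance matrices: risk underestimation}, arXiv:1306.5510.

\bibitem{EK} N. El Karoui, \emph{High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation}, Ann. Statist. 38 (2010), 3487--3566.

\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{Kane} D. M. Kane, \emph{The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions}, Comput. Complexity 20 (2011), 389--412.

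\bibitem{LAP} H. Liu, A. Aue and D. Paul, \emph{On the Mar\v{c}enko--Pastur law for linear time series}, Ann. Statist. 43 (2015), 675--712.

\bibitem{MP} V. A. Marchenko and L. A. Pastur, \emph{Distribution of eigenvalues for some sets of random matrices}, Math. USSR-Sb. 1 (1967), 457--483.

\bibitem{PK} S. Pafka and I. Kondor, \emph{Noisy covariance matrices and portfolio optimization II}, Physica A 319 (2003), 487--494.

\bibitem{PPK} S. Pafka, M. Potters and I. Kondor, \emph{Exponential weighting and random-matrix-theory-based filtering of financial covariance matrices for portfolio optimization}, arXiv:cond-mat/0402573.

\bibitem{RMP} F. Rubio, X. Mestre and D. P. Palomar, \emph{Performance analysis and optimal selection of large mean-variance portfolios under estimation risk}, arXiv:1110.3460.

\bibitem{SK} D. T. M. Slock and T. Kailath, \emph{Numerically stable fast transversal filters for recursive least squares adaptive filtering}, IEEE Trans. Signal Process. 39 (1991), 92--114.

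\end{thebibliography}

\end{document}
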